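# Stability of the discrete adjoint of TVD Runge-Kutta schemes by a single summation

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J20, 65M12, 65L06.

*Key words and phrases.* Optimal control, scalar conservation laws, discrete adjoint, strong stability preservation, TVD Runge-Kutta methods.

## Abstract

This note concerns the discrete adjoint of a scalar conservation law that is integrated in time by a strong stability preserving Runge-Kutta method. Hajian, Hintermüller and Ulbrich proved that this adjoint is stable in every time-step, for any number of stages, provided that the adjoint forward Euler steps are stable. Their proof eliminates the stages inductively. Here the theorem is proved by adding up the stage inequalities and cancelling the terms common to both sides. No induction, duality or auxiliary result is used. Under the same assumptions, the same calculation also bounds every inner stage of the adjoint.

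## 1 Introduction

Our starting point is the problem of choosing the initial data $u$ in

$$
y_t+f(y)_x=0 \quad\text{in } \mathbb R\times(0,T),\qquad y(\cdot,0)=u,
$$

from an admissible set so that the entropy solution $y$ minimizes

$$
J(y)=\int_{\mathbb R}G(y(x,T))\,\mathrm dx .
$$

If the problem is discretized before it is optimized, the gradient of the objective is computed from a discrete adjoint. The scheme for this adjoint is dictated by the scheme for the state, so its stability has to be deduced from properties of the latter.

In a total variation diminishing Runge-Kutta (TVD-RK) method, also called strong stability preserving (SSP), each stage is a convex combination of forward Euler steps. The weights form a table $\{\alpha_{ij}\}$ whose rows sum to one. The adjoint stages are formed with the columns of this table, which may sum to more than one. Hence the usual convexity argument does not apply to them directly.

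Nevertheless, the main stability theorem of Hajian, Hintermüller and Ulbrich [HHU17, Theorem 4.4] states that the discrete adjoint is stable in each time-step whenever the Euler steps for state and adjoint are stable. We derive the adjoint scheme in Section 2 and obtain the following in Section 3:

- Theorem 3.1: If the adjoint Euler steps are stable, then the discrete adjoint of any explicit $s$-stage TVD-RK method is stable in each time-step and at each stage. The proof is one chain of inequalities. The statement contains [HHU17, Theorem 4.4], which covers the time-steps only.
- Remark 3.3: Under the same Euler condition, the time-step estimate holds for every solution of the adjoint equations of an implicit method written as convex combinations of Euler steps.

TVD-RK methods and the convexity argument for the state go back to Shu and Osher [SO88]. For the adjoint, the only earlier proof that we know of is the one in [HHU17]. It starts from the same stage inequalities as ours. It then substitutes them into each other one at a time, carrying a weighted sum of the remaining stages through an induction. Our contribution is the observation that this elimination can be omitted.

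The closest related result concerns internal stability. Ketcheson, Lóczi and Parsani [KLP14, Theorems 3.1 and 3.2] showed, by induction over the stages, that explicit SSP methods do not amplify stage perturbations when the Euler step is contractive. Applying their argument to the linearized state scheme in the dual norm and transposing gives another route to adjoint bounds, including those for the inner stages. That route keeps the induction and adds a duality step, which needs extra care for a semi-norm such as the total variation.

The principle behind our summation is classical: the transpose of a stochastic matrix preserves the sum of the entries of a vector. A connection between SSP methods and Markov chains is developed in [GGH+26] for a different purpose, namely to bound SSP coefficients. For the accuracy of Runge-Kutta adjoints, a separate question not treated here, we refer to Hager [Hag00] and Sanz-Serna [San16].

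## 2 Numerical methods

In this section we fix the discretization and derive its adjoint. The setting is that of [HHU17, Section 4].

### 2.1 Discretization of the state

Let $h$ be the mesh size, $k$ the time-step, $T=n_Tk$ and $V_h:=\mathbb R^N$. Discretization in space leads to

$$
\dot{\boldsymbol y}=-\frac1h F_h(\boldsymbol y),\qquad \boldsymbol y(0)=\boldsymbol u_h .
$$

Of the operator $F_h:V_h\to V_h$ we require only differentiability. Typical examples come from the Lax-Friedrichs and Engquist-Osher fluxes.

An $s$-stage TVD-RK method is given by coefficients $\alpha_{ij},\beta_{ij}$, $0\le j<i\le s$, with

$$
\alpha_{ij},\beta_{ij}\ge0,\qquad \sum_{j=0}^{i-1}\alpha_{ij}=1,\qquad \beta_{ij}=0\ \text{ whenever }\ \alpha_{ij}=0. \tag{1}
$$

Its forward Euler steps are

$$
H_{ij}(\boldsymbol v):=\boldsymbol v-\frac kh\frac{\beta_{ij}}{\alpha_{ij}}F_h(\boldsymbol v)\quad\text{if }\alpha_{ij}>0,
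$$

and we put $H_{ij}:=0$ if $\alpha_{ij}=0$. Starting from $\boldsymbol y^{0,0}=\boldsymbol u_h$, one computes for $n=0,\dots,n_T-1$

$$
\boldsymbol y^{n,i}=\sum_{j=0}^{i-1}\alpha_{ij}H_{ij}(\boldsymbol y^{n,j})\quad(i=1,\dots,s),\qquad \boldsymbol y^{n+1,0}=\boldsymbol y^{n,s}. \tag{2}
$$

### 2.2 Discrete adjoint calculus

Let $G$ be differentiable and let $J_h:=h\sum_{m=1}^N G(y^{n_T,0}_m)$ be the discrete objective. We attach the multiplier $h\,\boldsymbol p^{n,i}$ to the equation that defines $\boldsymbol y^{n,i}$. The Lagrangian is then

$$
\begin{aligned}
\mathcal L={}&J_h+h\,\boldsymbol p^{0,0}\cdot(\boldsymbol u_h-\boldsymbol y^{0,0})
+h\sum_{n=0}^{n_T-1}\boldsymbol p^{n+1,0}\cdot(\boldsymbol y^{n,s}-\boldsymbol y^{n+1,0})\\
&+h\sum_{n=0}^{n_T-1}\sum_{i=1}^s\boldsymbol p^{n,i}\cdot\Big(\sum_{j=0}^{i-1}\alpha_{ij}H_{ij}(\boldsymbol y^{n,j})-\boldsymbol y^{n,i}\Big).
\end{aligned}
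$$

Stationarity with respect to $\boldsymbol y^{n_T,0}$ gives the final-time condition $\boldsymbol p^{n_T,0}=G'(\boldsymbol y^{n_T,0})$, understood componentwise. Stationarity with respect to the stages of step $n$ gives

$$
\boldsymbol p^{n,s}=\boldsymbol p^{n+1,0},\qquad
\boldsymbol p^{n,j}=\sum_{i=j+1}^{s}\alpha_{ij}\,H_{ij}'(\boldsymbol y^{n,j})^\top\boldsymbol p^{n,i}\quad(j=0,\dots,s-1). \tag{3}
$$

This is the discrete adjoint scheme. One time-step runs backward from $\boldsymbol p^{n,s}$ to $\boldsymbol p^{n,0}$.

## 3 Stability of the discrete adjoint

Let $\|\cdot\|:V_h\to[0,\infty)$ be convex and positively homogeneous. Examples are the maximum norm and the total variation semi-norm. Such a function satisfies the triangle inequality, because

$$
\|\boldsymbol v+\boldsymbol w\|=2\,\big\|\tfrac12\boldsymbol v+\tfrac12\boldsymbol w\big\|\le\|\boldsymbol v\|+\|\boldsymbol w\|.
$$

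Forward Euler stability for the adjoint in step $n$ means that

$$
\big\|H_{ij}'(\boldsymbol y^{n,j})^\top\boldsymbol v\big\|\le\|\boldsymbol v\|\qquad\text{for all }\boldsymbol v\in V_h\text{ and all }i,j\text{ with }\alpha_{ij}>0. \tag{4}
$$

This restriction on $k$ is the one assumed for the adjoint in [HHU17, Theorem 4.4]. We first illustrate the argument with an example.

**Example 3.1** (case $s=3$). The third-order method of Shu and Osher has the rows $(1)$, $(\frac34,\frac14)$ and $(\frac13,0,\frac23)$ in its table $\{\alpha_{ij}\}$. Writing $a_j:=\|\boldsymbol p^{n,j}\|$, we get from (3) and (4)

$$
\begin{array}{rcrcrcr}
a_0&\le&a_1&+&\frac34a_2&+&\frac13a_3,\\[2pt]
a_1&\le&&&\frac14a_2,&&\\[2pt]
a_2&\le&&&&&\frac23a_3.
\end{array}
$$

The weights in the first line add up to $\frac{25}{12}$, so that line is not a convex combination. Read vertically, however, the weights add up to one. The sum of the three lines is therefore $a_0+a_1+a_2\le a_1+a_2+a_3$, that is, $a_0\le a_3$.

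The general case is no longer than the example.

**Theorem 3.1.** *Let the state be computed by the $s$-stage TVD-RK method* (1)–(2), *with $s\ge1$ arbitrary, and let $\|\cdot\|$ be a non-negative, positively homogeneous, convex function. Assume that the adjoint Euler steps satisfy* (4) *in step $n$. Then the discrete adjoint* (3) *satisfies*

$$
\|\boldsymbol p^{n,\ell}\|\le\|\boldsymbol p^{n,s}\|\qquad\text{for }\ell=0,\dots,s-1 .
$$

*In particular, $\|\boldsymbol p^{n,0}\|\le\|\boldsymbol p^{n,s}\|$.*

*Proof.* We estimate (3) by the triangle inequality and (4), sum over $j$, and use (1):

$$
\sum_{j=\ell}^{s-1}\|\boldsymbol p^{n,j}\|
\;\le\;\sum_{j=\ell}^{s-1}\sum_{i=j+1}^{s}\alpha_{ij}\|\boldsymbol p^{n,i}\|
\;=\;\sum_{i=\ell+1}^{s}\Big(\sum_{j=\ell}^{i-1}\alpha_{ij}\Big)\|\boldsymbol p^{n,i}\|
\;\le\;\sum_{i=\ell+1}^{s}\|\boldsymbol p^{n,i}\|.
$$

Cancelling the terms common to the first and last sums leaves $\|\boldsymbol p^{n,\ell}\|\le\|\boldsymbol p^{n,s}\|$. □

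The case $\ell=0$ is [HHU17, Theorem 4.4], for the same methods, functionals and time-steps. Euler stability of the state, which is also assumed there, is not needed for the estimate. If (4) holds in all steps, then $\boldsymbol p^{n,s}=\boldsymbol p^{n+1,0}$ shows that every stage of every step is bounded by $\|G'(\boldsymbol y^{n_T,0})\|$.

**Remark 3.2** (the first-order barrier). According to [HHU17, Proposition 4.3], a method that is SSP for both state and adjoint has order at most one. This does not conflict with the stage bounds of Theorem 3.1. In that proposition, SSP for the adjoint means the algebraic condition that the columns of $\{\alpha_{ij}\}$ also sum to one. Theorem 3.1 shows that, under (4), all adjoint stages are stable without this condition. This includes the third-order method of Example 3.1.

**Remark 3.3** (implicit methods). The successive elimination in [HHU17] relies on the triangular form of (3), whereas the summation for a full time-step does not. Suppose that the sums in (1) and (2) run over all $j=0,\dots,s$, so that the stages may be fully coupled. Stationarity of the Lagrangian then reads

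$$
\boldsymbol p^{n,j}=\delta_{js}\,\boldsymbol p^{n+1,0}+\sum_{i=1}^s\alpha_{ij}H_{ij}'(\boldsymbol y^{n,j})^\top\boldsymbol p^{n,i}\qquad(j=0,\dots,s),
$$

with the Kronecker symbol $\delta_{js}$. Under (4), every solution of this system satisfies

$$
\sum_{j=0}^s\|\boldsymbol p^{n,j}\|\le\|\boldsymbol p^{n+1,0}\|+\sum_{i=1}^s\Big(\sum_{j=0}^s\alpha_{ij}\Big)\|\boldsymbol p^{n,i}\|
=\|\boldsymbol p^{n+1,0}\|+\sum_{i=1}^s\|\boldsymbol p^{n,i}\|.
$$

Hence $\|\boldsymbol p^{n,0}\|\le\|\boldsymbol p^{n+1,0}\|$. In the implicit case we make no claim about solvability of the stage equations or about the inner stages.

## 4 Conclusion

For a TVD-RK method with stable adjoint Euler steps, stability of the discrete adjoint follows from one summation. Since the rows of $\{\alpha_{ij}\}$ sum to one, each inner stage appears with total weight one on both sides of the summed inequalities and drops out. For explicit methods, summing over the last stages only gives the same bound for each inner stage.
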